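# Optimal Random Features for Normalization Layers: A Sharp Width Requirement for Sparse Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

How many frozen features does a network need to reproduce a sparse layer if only its normalization parameters are trained and the target neurons may be permuted? We determine this number up to a factor $1+o(1)$ for random sparse targets, under a mild growth condition, whenever the student is wider than the target by a factor bounded away from one. The lower bound holds for every choice of frozen weights. It is attained by well conditioned features that are shared between output neurons. These features can be polynomially more efficient than masking the weights. For an $n\times n$ target of fixed in-degree $d\ge2$, the optimal number of normalization scales is $(1+o(1))(d+1)(n^2/d)^{d/(d+1)}$, whereas every fixed mask needs $\Omega(n^{2-1/d})$ trainable weights. We also correct the previous bound for randomly masked features and find their threshold density.

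## 1 Introduction

Can a sparse layer be represented with few trainable parameters if its sparsity pattern is not known in advance? Networks that train only their normalization layers (Frankle et al., 2021) offer a clean setting for this question. A dense target requires about one frozen feature per weight (Giannou et al., 2023; Burkholz, 2024). A sparse target has far fewer weights, but the features must be ready for them wherever they occur.

The paper *Random Features for Normalization Layers* (Anonymous; henceforth RFNL) proposes to close part of this gap by permuting neurons. Its ID cond features are equivalent to a trainable weight matrix under a fixed mask. Its main width reduction result, Theorem 4.3, makes the student $k$ times wider than the target, so that each target neuron can search for a student neuron that has all the required connections. RFNL does not determine the optimal number of features, and it suggests that masks cannot be beaten without knowledge of the task.

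We determine the optimum and show that masks can be far from it. A mask pays for the connections of all student neurons, including those that are switched off. Our features pay only for the selected neurons, and we prove that no features can do asymptotically better.

### 1.1 Contributions

1. We bound the number of features from below for arbitrary frozen weights and arbitrary target in-degrees. The bound accounts for all permutations and both normalization layers (Thm. 4.1).
2. We construct shared features with bounded condition number (Thm. 3.1). Together with the lower bound, they yield our main result, a sharp threshold for the Bernoulli targets of RFNL (Thm. 4.2).
3. For fixed in-degree, we obtain the optimal trade-off between features and output neurons, including its leading constant (Thm. 4.4).
4. We show that Theorem 4.3 of RFNL fails as stated and determine the density that its features need (Thm. 2.2).

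These results concern exact reconstruction and count trainable parameters. They do not promise fewer frozen weights or less computation. They also imply that no features give a first-order saving once the mean in-degree is much larger than the logarithm of the student width.

### 1.2 Related work

**Training only normalization layers.** Giannou et al. (2023) and Burkholz (2024) reconstruct arbitrary targets with roughly as many features as a dense target has weights. RFNL adds permutations and sparse targets, and is the closest work to ours. We adopt its architecture and target model.

**Randomly masked networks.** Fischer & Burkholz (2021) bound the probability that a random network contains a given sparse one by matching neurons. Gadhikar et al. (2023) represent targets in wider Erdős–Rényi networks by copying neurons, and give a lower bound for such masks. Golubeva et al. (2021) observe benefits of width at a fixed parameter count. Our lower bound is not restricted to masks.

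**Parameter sharing.** Random sharing is an established compression method (Chen et al., 2015), and Desai & Shrivastava (2023) argue that it outperforms pruning at high compression. Storing values at unknown locations by solving a random linear system is the principle of retrieval data structures (Dietzfelbinger & Pagh, 2008). We use it once per input neuron.

**Coverings and zero patterns.** Our threshold is expressed through the elementary counting bound for covering designs (see Gordon et al., 1996). The constructions use standard random coverings and the polynomial set systems of Kautz & Singleton (1964). Counting zero patterns by linear algebra is also classical (Rónyai et al., 2001). Our lower bound combines a row-by-row count with the additive martingale method for branching random walks (Biggins, 1977).

## 2 Expressiveness for sparse targets

**Background and notation.** The target has $n$ inputs and $m$ outputs. The student has $c_1$ features and $N=km$ outputs. In the notation of RFNL, $n=c_0$, $m=c_2^{(t)}$ and $N=c_2$. The student computes

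$$\mathbf W=\operatorname{diag}(\gamma^{(2)})\,\mathbf W^{(2)}\operatorname{diag}(\gamma^{(1)})\,\mathbf W^{(1)},$$

where $\mathbf W^{(2)}\in\mathbb R^{N\times c_1}$ and $\mathbf W^{(1)}\in\mathbb R^{c_1\times n}$ are frozen. The feature matrix $\mathbf M$ has entries $M_{(jl)a}=w^{(2)}_{ja}w^{(1)}_{al}$. A condition number is the ratio of the largest to the smallest nonzero singular value. Logarithms are natural.

Let $S_i\subseteq[n]$ be the support of target row $i$. The features *match* the target if, for every matrix $\mathbf T$ with rows supported in these sets, there are $\gamma^{(1)},\gamma^{(2)}$ and an injection $\pi:[m]\to[N]$ such that $W_{\pi(i)l}=T_{il}$ for all $i,l$.

In a *random target*, the $S_i$ are iid and uniformly distributed given their size, the in-degree $D$. A *Ber($q$) target* has $D\sim\operatorname{Bin}(n,q)$, and a *$d$-regular target* has $D=d$. Features may depend on the target distribution but are independent of the target itself. The *polynomial regime* means $\log m\asymp\log n\asymp\log N\to\infty$.

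**Covering cost.** A set of $b$ inputs contains $\binom bt$ supports of size $t$. For $1\le t\le n$ and $R\geq1$, define

$$b(t,R)=\min\left\{b\in\{t,\dots,n\}:R\binom bt\ge\binom nt\right\}.$$

Set $b(t,R)=n$ if $t\ge1$ and $0<R<1$, and set $b(0,\cdot)=0$. Our central quantity is

$$\Phi=m\,\mathbb E\,b(D,N).$$

Lemma A.1 shows that, for $t\ge1$,

$$\max\{t,\;nN^{-1/t}\}\le b(t,N)\le t+nN^{-1/t}.\tag{1}$$

**ID cond features.** Give output $j$ a mask $B_j\subseteq[n]$ and one private feature for every $l\in B_j$. Then $c_1=\sum_j|B_j|$, and matching means that $S_i\subseteq B_{\pi(i)}$ for some injection $\pi$. At *density $p$*, the mask entries are iid Ber($p$), so there are $kpmn$ features in expectation.

### 2.1 Random masks need more features than previously claimed

**Claim 2.1** (RFNL, Thm. 4.3). *ID cond features of density $p$ match a Ber($q$) target with probability $1-\delta$ if*

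$$k\ge\frac{\log(1-(1-\delta)^{1/m})}{\log(1-(1-q(1-p))^n)}.$$

This is false in general. The values $m=n=1$, $q=1/2$, $p=0.01$, $k=10$ and $\delta=2^{-10}$ satisfy the condition, yet the failure probability is $0.99^{10}/2>0.45$. The reason is that the $k$ matching attempts involve the same target row and are dependent. They all fail with probability $\mathbb E(1-p^D)^k$, which can greatly exceed $(1-\mathbb Ep^D)^k$. The next theorem supplies a valid baseline.

**Theorem 2.2** (Cost of ID cond features).

*(a) If density $p$ suffices to match a Ber($q$) target with probability at least $3/4$, then $\Phi\le(4p+q)mn+n$.*

*(b) In the polynomial regime with $k\ge2$, condition on in-degrees whose maximum $\Delta$ satisfies $\Delta/\log\log N\to\infty$. For fixed $\eta\in(0,1)$, the matching probability tends to $0$ if $p\le(1-\eta)N^{-1/\Delta}$, and to $1$ if $p\ge(1+\eta)N^{-1/\Delta}$.*

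*(c) For any $N$ and any masks of total size $c_1$, a $d$-regular target is matched with probability at most $m(2c_1/(mn))^d$.*

The proof is in Appendix A.2. By (a), the quantity $\Phi$ is at most $4/k$ times the feature count of any valid version of Claim 2.1, plus the expected number of target weights and inputs. We next construct features that attain $\Phi$.

## 3 Shared random features

**Construction.** Choose masks $B_1,\dots,B_N$ and integers $r_1,\dots,r_n$. Input $l$ receives $r_l$ features, indexed by $(l,a)$. Set

$$w^{(1)}_{(l,a),l'}=\mathbf 1\{l=l'\},\qquad w^{(2)}_{j,(l,a)}=\mathbf 1\{l\in B_j\}\,g_{jla},\tag{2}$$

with independent $g_{jla}\sim\mathcal N(0,1/r_l)$.

**Unused outputs need no features.** Assign each nonempty target row to its own output whose mask contains its support. Set $\gamma^{(2)}$ to one on these *selected* outputs and to zero elsewhere. Reconstruction then splits into one linear system per input. System $l$ has $r_l$ unknowns and one equation for each selected mask containing $l$. We therefore need about as many features as the total size of the selected masks.

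**Theorem 3.1** (Shared features). *Let $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $L=\log(4m/\delta)$. Suppose $N\ge(1+4\varepsilon)m$ and $m\ge L/\varepsilon^2$. For every in-degree distribution there are shared features with*

$$c_1\le(1+\varepsilon)^4\,m\,\mathbb E\,b\!\left(D,\frac{\varepsilon^3N}{100D^2L^2}\right)+\frac{41n}{\varepsilon}\log\frac{6n}{\delta}$$

*such that, with probability at least $1-\delta$, they match the target and $\mathbf M$ restricted to the selected outputs has condition number at most $3/\varepsilon$.*

The proof is in Appendix A.3. Each target row simply requests the smallest mask that contains its support, so no search over permutations is needed.

## 4 The value of permutation invariance

**Can other features do better?** Dense features may create zeros by cancellation, and one cancellation may serve many rows. The next theorem shows that this cannot substantially undercut the covering cost.

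**Theorem 4.1** (Lower bound for all features). *Let the $S_i$ be independent uniform sets of prescribed sizes $d_i$. Let $\varepsilon>0$ and $\delta\in(0,1)$. Any frozen weights with*

$$c_1<\sum_{i=1}^m b\big(d_i,(1+\varepsilon)N\big)-\left(2+\frac1\varepsilon\right)m-n\log\frac1\delta$$

*match the target with probability at most $\delta$. This remains true if matching only requires reconstructing a set of weights of positive Lebesgue measure on the given supports.*

*Proof outline.* We scan the target entry by entry. Each zero that is not forced by earlier zeros uses up one dimension of $\gamma^{(1)}$. At most $\binom ut$ supports of size $t$ pass through a row with at most $u$ unforced entries, just as for a mask of size $u$. A supermartingale controls all assignments of outputs at once. Appendix A.4 gives the full proof.

The two bounds meet, which gives our main result.

**Theorem 4.2** (Sharp width requirement). *Consider a sequence of Ber($q$) targets with $qn\ge1$, and students with $k\ge k_0$ for a constant $k_0>1$. Assume $\Phi/(m+n\log n)\to\infty$. For every fixed $\eta\in(0,1)$:*

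*(a) Any features with $c_1\le(1-\eta)\Phi$ match with probability $o(1)$.*

*(b) There are shared features with $c_1\le(1+\eta)\Phi$ that, with probability $1-o(1)$, match and have condition number $O_{\eta,k_0}(1)$ on the selected outputs.*

*The assumption on $\Phi$ holds throughout the polynomial regime. It also holds for arbitrary $N$ if $qn\to\infty$ and $qm/\log n\to\infty$.*

**Corollary 4.3** (Size of the saving). *In the setting of Theorem 4.2:*

*(a) If $\log N=o(qn)$, then $\Phi\sim mn$.*

*(b) If $q\to0$ and $\log N/(qn)\to\tau<\infty$, then $\Phi\sim e^{-\tau}mn$.*

*(c) If $qn$ is constant, then in the polynomial regime*

$$\Phi=mn\exp\left(-(1+o(1))\sqrt{2\log N\log\log N}\right).$$

Both statements are proved in Appendix A.5. In case (c), random ID cond features need at least $kmn/(\log N)^{O(1)}$ parameters, because the row of largest in-degree dictates the density of every mask.

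**What if output neurons are counted too?** Each additional output brings one entry of $\gamma^{(2)}$. For regular targets, sharing wins polynomially even after we include this cost.

**Theorem 4.4** (Regular targets). *Fix $d\ge2$ and let $m,n\to\infty$. If $k\ge\log^2m$ and $N^{1/d}\le\min(m,n)/\log^2(mn)$, then*

$$c_1=(1+o(1))\,mn\,N^{-1/d}$$

*features are necessary and sufficient to match a $d$-regular target with any fixed probability in $(0,1)$. For $m=n$, the minimum of $c_1+N$ over all widths and frozen weights is*

$$(1+o(1))(d+1)(n^2/d)^{d/(d+1)}.$$

The proof is in Appendix A.6. By Theorem 2.2(c), every mask needs at least $n^{2-1/d}/3$ parameters to succeed with probability $1/2$. For $d=2$, sharing thus lowers the exponent from at least $3/2$ to the optimal $4/3$.

**Conclusion.** *In the regimes above, the optimal number of features is asymptotic to the total covering cost of the target rows, and shared features attain it.*

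## 5 Discussion

We have quantified how much permutation invariance can save when only normalization layers are trained. The saving is governed by the ratio of $\log N$ to the in-degree. This is consistent with the experiments of RFNL, in which permutations helped only for very sparse targets.

Several questions remain open. Our lower bound covers $k=1$, but our construction needs spare outputs. We have not treated approximate reconstruction or the joint optimization of permutations across layers. We also do not know whether gradient descent finds the assignments used here.

## References

Anonymous. Random features for normalization layers. Manuscript under double-blind review.

J. D. Biggins. Martingale convergence in the branching random walk. *Journal of Applied Probability*, 1977.

R. Burkholz. Batch normalization is sufficient for universal function approximation in CNNs. *ICLR*, 2024.

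W. Chen, J. Wilson, S. Tyree, K. Weinberger, and Y. Chen. Compressing neural networks with the hashing trick. *ICML*, 2015.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

A. Desai and A. Shrivastava. In defense of parameter sharing for model-compression. arXiv:2310.11611, 2023.

M. Dietzfelbinger and R. Pagh. Succinct data structures for retrieval and approximate membership. *ICALP*, 2008.

J. Fischer and R. Burkholz. Plant 'n' seek: Can you find the winning ticket? arXiv:2111.11153, 2021.

J. Frankle, D. Schwab, and A. Morcos. Training BatchNorm and only BatchNorm: On the expressive power of random features in CNNs. *ICLR*, 2021.

A. Gadhikar, S. Mukherjee, and R. Burkholz. Why random pruning is all we need to start sparse. *ICML*, 2023.

A. Giannou, S. Rajput, and D. Papailiopoulos. The expressive power of tuning only the normalization layers. *COLT*, 2023.

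A. Golubeva, B. Neyshabur, and G. Gur-Ari. Are wider nets better given the same number of parameters? *ICLR*, 2021.

D. Gordon, G. Kuperberg, O. Patashnik, and J. Spencer. Asymptotically optimal covering designs. *Journal of Combinatorial Theory A*, 1996.

W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 1964.

L. Rónyai, L. Babai, and M. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *Journal of the AMS*, 2001.

## A Appendix

### A.1 Auxiliary results

**Lemma A.1.** *Let $1\le t\le n$, $R>0$ and $A\ge1$. Then*

$$b(t,R)\le t+nR^{-1/t},\qquad b(t,R/A)\le A^{1/t}b(t,R)+1.$$

*If $R\ge1$, then also $b(t,R)\ge nR^{-1/t}$.*

*Proof.* For $t\le b\le n$,

$$\left(\frac{b-t+1}{n}\right)^t\le\binom bt\Big/\binom nt\le\left(\frac bn\right)^t.$$

The right inequality gives the last claim. The left one shows that $t-1+\lceil nR^{-1/t}\rceil$ is feasible in the definition of $b(t,R)$ unless it exceeds $n$. This gives the first claim.

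For the second, put $b=b(t,R)$ and $b'=\lceil A^{1/t}b\rceil$. If $b'\ge n$, there is nothing to prove. Otherwise $\binom{b'}t\ge(b'/b)^t\binom bt\ge A\binom bt$, so $b'$ is feasible for $R/A$. ∎

**Lemma A.2** (Chernoff bound). *Let $X_i\in[0,1]$ be a finite adapted sequence, and let $V=\sum_i\mathbb E[X_i\mid\text{past}]$. For $\varepsilon\in(0,1]$ and $y>0$,*

$$\mathbb P\Big(\sum_iX_i>(1+\varepsilon)V+y/\varepsilon\Big)\le e^{-y}.$$

*Proof.* Since $e^{\varepsilon x}\le1+\varepsilon(1+\varepsilon)x$ on $[0,1]$, the variable $\exp(\varepsilon\sum_i X_i-\varepsilon(1+\varepsilon)V)$ has expectation at most one. Apply Markov's inequality. ∎

Given an assignment of rows to outputs, the *load* $h_l$ is the number of selected outputs whose mask contains $l$.

**Lemma A.3.** *Fix masks, numbers $H_l\ge0$, $\varepsilon\in(0,1]$ and $y>0$. There are integers*

$$r_l\le(1+\varepsilon)^3(H_l+2y/\varepsilon)+1$$

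*with the following property. Suppose the nonempty rows are assigned to distinct outputs whose masks contain their supports, independently of the Gaussian weights, and $h_l\le H_l$ for all $l$. Then, with probability at least $1-2ne^{-y}$, the features (2) match and have condition number at most $3/\varepsilon$ on the selected outputs.*

*Proof.* Take $r_l=\lceil(1+\varepsilon)^2(\sqrt{H_l}+\sqrt{2y})^2\rceil$. The stated bound follows from $(u+v)^2\le(1+\varepsilon)(u^2+v^2/\varepsilon)$.

Apart from zero rows, the restricted feature matrix is block diagonal with Gaussian blocks of size $h_l\times r_l$. For $h\le r$, the singular values of an $h\times r$ standard Gaussian matrix lie within $\sqrt h+\sqrt{2y}$ of $\sqrt r$ with probability at least $1-2e^{-y}$ (Davidson & Szarek, 2001, Thm. II.13). Hence, with the stated probability, the singular values of all blocks lie within $1/(1+\varepsilon)$ of one. Their ratio is at most $(2+\varepsilon)/\varepsilon\le 3/\varepsilon$.

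Every block then has full row rank, so arbitrary values can be realized on the selected masks. Empty target rows are assigned to unused outputs, where $\gamma^{(2)}=0$. ∎

### A.2 Proof of Theorem 2.2

**(a)** Call $t$ bad if $Np^t<1/4$. A target with a row of bad in-degree is matched with probability below $1/4$. Hence $(1-\mathbb P(D\text{ bad}))^m\ge2/3$, which implies $m\mathbb P(D\text{ bad})\le1$. Bad degrees therefore contribute at most $n$ to $\Phi$. Every other $t\ge1$ satisfies $N^{-1/t}\le4p$, so (1) gives the claim.

**(b)** The matching probability is at most $Np^\Delta$, which proves the first assertion. For the second, we use the standard union bound over violations of Hall's condition.

Since $p\le1$, the hypothesis forces $\Delta=O(\log N)$. Put $r=\log^2N/N$ and $p_0=r^{1/\Delta}$. Then $p_0=N^{-o(1)}$, and eventually $p_0\le p$. By monotonicity, we may use density $p_0$ and enlarge the supports to independent uniform $\Delta$-sets.

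Two supports share at least $c$ inputs with probability at most $(\Delta^2/n)^c$. Thus, for a sufficiently large constant $C$, with probability $1-o(1)$ all pairwise intersections have size at most $C$. By Lemma A.2, with probability $1-o(1)$ each support also meets at most $2m\Delta^2/n+2\log m$ others. Fix such supports. For every $i$,

$$\sum_{i'\ne i:\,S_{i'}\cap S_i\ne\emptyset}p_0^{|S_{i'}\setminus S_i|}\le\left(\frac{2m\Delta^2}{n}+2\log m\right)rp_0^{-C}=o(1).$$

For a set of $a$ rows, let $X$ count those whose support lies in one random mask. Then $\mathbb EX=ar$ and $\mathbb EX^2\le ar(2+ar)$. Cauchy–Schwarz gives $\mathbb P(X=0)\le(1+ar/2)^{-1}$.

If these rows violate Hall's condition, some $N-a\ge N/2$ masks contain none of them. The failure probability is therefore at most

$$\sum_{a=1}^m(eN/a)^{2a}(1+ar/2)^{-N/2}.$$

We bound the terms in three ranges:

- If $ar\le2$, the term is at most $\exp(a[2\log(eN)-\log^2N/8])$.
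- If $ar>2$ and $a\le N/\log N$, it is at most $e^{o(N)}2^{-N/2}$.
- If $a>N/\log N$, it is at most $e^{2N}(\tfrac12\log N)^{-N/2}$.

The sum tends to zero.

**(c)** At most $m/2$ masks have size above $2c_1/m$. A match thus requires at least $m/2$ supports to lie in masks of size at most $2c_1/m$. The expected number of such supports is at most

$$m\sum_{j:\,|B_j|\le2c_1/m}\left(\frac{|B_j|}{n}\right)^d\le\frac{mc_1}{n}\left(\frac{2c_1}{mn}\right)^{d-1}.$$

Markov's inequality completes the proof. ∎

### A.3 Proof of Theorem 3.1

Put $K=L/\varepsilon^2$, $G=\varepsilon N/(25K)$ and

$$R_t=\frac{G}{4t^2L}=\frac{\varepsilon^3N}{100t^2L^2}.$$

**Step 1: A list of masks.** Start with the full mask $[n]$. For each $t\in[n]$ with $R_t\ge1$, add $\lceil LR_t\rceil\le G/(2t^2)$ independent uniform masks of size $b(t,R_t)$. At most $G$ masks are added in total.

For nonempty $S$, let $B(S)$ be a smallest listed mask containing $S$, with ties broken in a fixed order. Put $B(\emptyset)=\emptyset$. If $R_t\ge1$, each mask drawn for degree $t$ contains a given $t$-set with probability at least $1/R_t$. All of them miss it with probability at most $e^{-L}\le1/m$. If $R_t<1$, then $b(t,R_t)=n$. By averaging, we can fix a list for which a random support $S$ satisfies

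$$\mathbb P\big(|B(S)|>b(D,R_D)\big)\le1/m.\tag{3}$$

In particular, $m\mathbb E|B(S)|\le m\mathbb Eb(D,R_D)+n$.

**Step 2: Distinct outputs.** Define the *demand* of a listed mask $B$ as $m\mathbb P(B(S)=B)$. Each mask of demand at least $K$ forms its own group. Pack the others greedily into groups of total demand in $[K,2K)$, with at most one remaining group of smaller demand. There are at most $m/K+1\le2m/K$ groups.

Give a group of demand $\mu$ exactly $\lfloor(1+\varepsilon)\mu+L/\varepsilon\rfloor$ *slots*. There are at most $(1+3\varepsilon)m$ slots in total, and a group with several masks has at most $5K$ slots.

Create one output for each pair of a slot and a mask in the same group. The number of outputs is at most

$$(1+3\varepsilon)m+5KG\le\frac{1+3\varepsilon}{1+4\varepsilon}N+\frac{\varepsilon N}{5}\le N.$$

Give any remaining outputs empty masks.

Each nonempty row $i$ takes a free slot in the group of $B(S_i)$ and selects the output of that slot with mask $B(S_i)$. By Lemma A.2, some group runs out of slots with probability at most $2me^{-L}=\delta/2$.

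**Step 3: Loads.** Put $y=\log(6n/\delta)$ and

$$H_l=(1+\varepsilon)m\mathbb P(l\in B(S))+y/\varepsilon.$$

By Lemma A.2, some load exceeds its bound with probability at most $\delta/6$. Lemma A.3 adds failure probability at most $\delta/3$, for a total of $\delta$. Finally,

$$c_1=\sum_l r_l\le(1+\varepsilon)^4\big(m\mathbb Eb(D,R_D)+n\big)+\frac{3(1+\varepsilon)^3ny}{\varepsilon}+n.$$

The terms other than $(1+\varepsilon)^4m\mathbb Eb(D,R_D)$ sum to at most $17n+24ny/\varepsilon\le41ny/\varepsilon$. ∎

### A.4 Proof of Theorem 4.1

Condition on the frozen weights. We may discard empty rows, since this only strengthens the asserted bound. Define linear functionals on $\mathbb R^{c_1}$ by

$$\varphi_{jl}(\gamma)=\sum_aw^{(2)}_{ja}w^{(1)}_{al}\gamma_a.$$

**Step 1: The scan.** Given outputs $j_1,j_2,\dots$ and supports $S_1,S_2,\dots$, visit the entries $(i,l)$ in lexicographic order. Attach the functional $\varphi_{j_il}$ to entry $(i,l)$, and call the entry a *zero entry* if $l\notin S_i$. An entry is

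- *new* if its functional is outside the span of the functionals of all earlier entries;
- *open* if its functional is outside the span of the functionals of earlier zero entries.

Every new entry is open. Let row $i$ have $\rho_i$ new entries and $\rho_i+x_i$ open entries. The number $\rho_i$ depends only on $j_1,\dots,j_i$, and not on the supports. Call row $i$ *admissible* if every entry in its support is open.

**Step 2: Consequences of a match.** Suppose a set of weights of positive measure can be reconstructed. Since there are finitely many injections, one injection $i\mapsto j_i$ reconstructs such a set. We may assume that its weights are all nonzero on the supports.

Let $\mathcal A$ be the span of all functionals in the scan for this injection, and $\mathcal Z$ the span of those at zero entries. Put $s=\sum_id_i$.

In each of these reconstructions, $\gamma^{(2)}_{j_i}\ne0$ for all $i$. Hence every functional in $\mathcal Z$ vanishes at $\gamma^{(1)}$, while no functional of a support entry does. All rows are therefore admissible.

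As $\gamma$ ranges over the annihilator of $\mathcal Z$, the array $(\varphi_{j_il}(\gamma))_{il}$ ranges over a space of dimension $\dim\mathcal A-\dim\mathcal Z$. Scaling the rows adds $m$ parameters. A polynomial image of a space of dimension below $s$ is a null set in $\mathbb R^s$, so

$$s\le\dim\mathcal A-\dim\mathcal Z+m.$$

There are exactly $\dim\mathcal A$ new entries and $s+\dim\mathcal Z$ open entries. Consequently,

$$\sum_i\rho_i\le c_1,\qquad\sum_ix_i\le m.\tag{4}$$

**Step 3: Counting supports.** Fix arbitrary $j_1,\dots,j_i$ and $S_1,\dots,S_{i-1}$, and put $t=d_i$. We claim that at most $\binom ut$ choices of $S_i$ make row $i$ admissible with at most $u$ open entries.

For each open entry of the row, record whether it belongs to $S_i$. Pad the record with zeros to length $u$. By admissibility, this binary word has exactly $t$ ones. The word determines $S_i$, because we can replay the scan. Earlier decisions determine whether the current entry is open. If it is open, we read the next bit, and otherwise it lies outside $S_i$. This proves the claim.

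**Step 4: One row.** Put $H=1+1/\varepsilon$, $b_i=b(d_i,(1+\varepsilon)N)$ and $z_i=\rho_i+Hx_i$. If $b_i=d_i$, admissibility already implies $z_i\ge b_i$. Otherwise define

$$\beta_i=b_i-1,\qquad\lambda_i=\log\frac{b_i}{b_i-d_i}\ge\frac1n.$$

Consider such a row, and drop its index from $\beta_i,\lambda_i,\rho_i$. The sequence $u\mapsto\log\binom ut$ is concave for $u\ge t$, and its increment from $\beta$ to $\beta+1$ is $\lambda$. By the minimality of $b_i$,

$$\binom ut\Big/\binom nt\le\frac{e^{\lambda(u-\beta)}}{(1+\varepsilon)N}\qquad\text{for all integers }u\ge0.$$

Let $I_i$ indicate admissibility. Under the conditioning of Step 3,

$$\begin{aligned}
\mathbb E\big[I_ie^{\lambda(\beta-z_i)}\big]
&=e^{\lambda(\beta-\rho)}(1-e^{-\lambda H})\sum_{x\ge0}e^{-\lambda Hx}\,\mathbb P(I_i=1,\ x_i\le x)\\
&\le\frac{1-e^{-\lambda H}}{(1+\varepsilon)N}\sum_{x\ge0}e^{-\lambda(H-1)x}\\
&=\frac1{(1+\varepsilon)N}\cdot\frac{1-e^{-\lambda H}}{1-e^{-\lambda(H-1)}}\le\frac1N.
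\end{aligned}\tag{5}$$

The last step uses the concavity of $v\mapsto1-e^{-v}$ and $H/(H-1)=1+\varepsilon$.

**Step 5: All assignments.** The row order may be chosen in advance, since the degrees are prescribed. Place the $m'$ rows with $b_i>d_i$ first, in nondecreasing order of $\lambda_i$. Set $Y_0=1$ and, for $r\le m'$,

$$Y_r=\sum_{(j_1,\dots,j_r)\in[N]^r}\ \prod_{i\le r}I_ie^{\lambda_i(\beta_i-z_i)}.$$

By (5), this is a nonnegative supermartingale with respect to the supports. The maximal inequality gives $\max_rY_r\le1/\delta$ with probability at least $1-\delta$.

On this event, every assignment with all rows admissible satisfies

$$P_r:=\sum_{i\le r}\lambda_i(\beta_i-z_i)\le\log(1/\delta)\qquad(r\le m').$$

Put $v_i=1/\lambda_i$ and $v_{m'+1}=0$. These numbers are nonincreasing and at most $n$. Summation by parts yields

$$\sum_{i\le m'}(\beta_i-z_i)=\sum_{r\le m'}(v_r-v_{r+1})P_r\le n\log(1/\delta).$$

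Adding the remaining rows gives $\sum_iz_i\ge\sum_ib_i-m-n\log(1/\delta)$. By (4), a match requires $\sum_iz_i\le c_1+Hm$. Together, these inequalities contradict the assumed bound on $c_1$. ∎

### A.5 Proofs of Theorem 4.2 and Corollary 4.3

Since $\Phi\le mn$, the growth assumption implies $m,n\to\infty$. Since $q\ge1/n$, for $1\le t\le n$ we have

$$\mathbb P(D\ge t)\ge\binom nt n^{-t}(1-1/n)^{n-t}\ge t^{-t}/e.\tag{6}$$

Together with (1), this gives

$$\Phi\ge mn\,N^{-1/t}\,t^{-t}/e.\tag{7}$$

In the polynomial regime, a sufficiently large constant $t$ in (7) verifies the growth assumption. The other sufficient condition follows from $\Phi\ge qmn$.

**Theorem 4.2(a).** Fix $\varepsilon>0$ with $1/(1+\varepsilon)>1-\eta$. By Lemma A.1, the sum $\sum_ib(|S_i|,(1+\varepsilon)N)$ has mean at least $(\Phi-m)/(1+\varepsilon)$. Its independent terms lie in $[0,n]$ and its mean is at most $\Phi$, so its variance is at most $n\Phi=o(\Phi^2)$. Apply Chebyshev's inequality, condition on the degrees, and use Theorem 4.1 with $\delta=1/n$.

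**Theorem 4.2(b).** Fix $\varepsilon\in(0,1]$ with $1+4\varepsilon\le k_0$ and $(1+\varepsilon)^4<1+\eta$. Apply Theorem 3.1 with $\delta=1/\min(m,n)$. Then $L=O(\log m)$, and the additive term is $O(n\log n)=o(\Phi)$. With $A_t=100t^2L^2/\varepsilon^3$, it remains to prove

$$m\mathbb Eb(D,N/A_D)\le(1+o(1))\Phi.\tag{8}$$

Let $T=\lceil(\log m)^{1/4}\rceil$. Uniformly for $t\ge T$, we have $A_t^{1/t}=1+o(1)$. Lemma A.1 gives

$$b(t,N/A_t)\le(1+o(1))b(t,N)+1.$$

For $1\le t<T$ and large $m$, we have $A_t\le A_T\le N$, so the same lemma gives

$$b(t,N/A_t)\le t+n(A_T/N)^{1/T}\le b(t,N)+2nN^{-1/T}.$$

The left side of (8) is thus at most $(1+o(1))\Phi+m+2mnN^{-1/T}$. If $n<2T$, the last term is $o(m)$. Otherwise (7), with $t=2T$, gives

$$\frac{mnN^{-1/T}}{\Phi}\le e(2T)^{2T}m^{-1/(2T)}\to0.$$

This proves (8). ∎

**Corollary 4.3.** With the convention $N^{-1/0}=0$, inequality (1) gives

$$\mathbb EN^{-1/D}\le\frac{\Phi}{mn}\le\min\{1,\ q+\mathbb EN^{-1/D}\}.$$

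In (a) and (b), $qn\to\infty$, so $D/(qn)\to1$ in probability. Bounded convergence proves both.

For (c), put $\ell=\log N$ and $d=qn$. The lower bound is (7) with $t=\lceil\sqrt{2\ell/\log\ell}\rceil$. For the upper bound, $q=e^{-\Omega(\ell)}$ is negligible. Degrees up to $t_0=\sqrt\ell/\log\ell$ contribute at most $e^{-\sqrt\ell\log\ell}$, which is also negligible. Since $\mathbb P(D=t)\le2^{-t}(2ed/t)^t$, the remaining degrees contribute at most

$$\max_{t>t_0}\exp\left(-\left(\tfrac12-o(1)\right)t\log\ell-\frac\ell t\right)\le\exp\left(-(1-o(1))\sqrt{2\ell\log\ell}\right).\qquad∎$$

For the comparison after the corollary, (6) shows that $\Delta\ge\lfloor\log m/(2\log\log m)\rfloor$ with probability $1-o(1)$. Theorem 2.2(b) then forces $p\ge(\log N)^{-O(1)}$.

### A.6 Proof of Theorem 4.4

Put $F=mnN^{-1/d}$. The hypotheses give $m+n\log n=o(F)$. Theorem 4.1 and Lemma A.1 show that, for every $N$ and every fixed $\varepsilon>0$, a fixed positive success probability requires

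$$c_1\ge(1+\varepsilon)^{-1/d}F-O(m+n).\tag{9}$$

For the upper bound, fix $\varepsilon\in(0,1/4)$. Implied constants may depend on $d$ and $\varepsilon$. We use two tiers of outputs.

**First tier.** By the prime number theorem, for large $N$ there is a prime $Q$ with $(1-2\varepsilon)N\le Q^d\le(1-\varepsilon)N$. Number the inputs from zero, and give input $l$ the coordinates

$$x(l)=\lfloor l/Q\rfloor\bmod Q,\qquad y(l)=l\bmod Q.$$

For each polynomial $f$ over $\mathbb F_Q$ of degree below $d$, create one output with mask $B_f=\{l:y(l)=f(x(l))\}$. Each such mask has size at most $\lceil n/Q\rceil$.

Call a support *separated* if its $x$-coordinates are distinct. By interpolation, a separated support $S$ lies in exactly one of these masks, say $B_{f(S)}$. At most $n/Q+Q$ inputs share an $x$-coordinate. Therefore

$$\xi:=\mathbb P(S\text{ is not separated})\le d^2(1/Q+Q/n)=O(\log^{-2}m).$$

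For each $f$, the probability that $S$ is separated and $f(S)=f$ is at most $\theta:=(2/Q)^d$. Moreover, $m\theta=O(1/k)=O(\log^{-2}m)$.

**Second tier.** Apply Steps 1 and 2 of Appendix A.3 to $\lfloor\varepsilon N\rfloor\ge5m$ further outputs, with accuracy parameter $1$ and $\delta=1/m$. This gives a map $B(\cdot)$ and outputs that, with probability $1-o(1)$, can accommodate all $m$ rows, and hence any subset of them. By (3) and Lemma A.1, there is $b'=O(nN^{-1/d}\log m)$ such that

$$\mathbb P(|B(S)|>b')\le1/m.\tag{10}$$

Process the rows in order. Row $i$ takes output $f(S_i)$ if its support is separated and that output is free. Otherwise it uses mask $B(S_i)$ in the second tier.

**Loads.** Define

$$\nu_{fl}=\mathbb P(S\text{ separated},\ f(S)=f,\ l\in B(S)),\qquad\Lambda_l=m\sum_{i:\,S_i\text{ separated}}\nu_{f(S_i)l}.$$

The variable $\Lambda_l$ is a sum of $m$ independent terms in $[0,m\theta]\subseteq[0,1]$, and

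$$\mathbb E\Lambda_l\le m^2\theta\,\mathbb P(l\in B(S)).$$

Given the earlier rows, the probability that row $i$ finds its first-tier output occupied and has $l\in B(S_i)$ is at most $\sum_{i'<i}\nu_{f(S_{i'})l}$, where the sum runs over separated supports. This is at most $\Lambda_l/m$. The conditional probabilities of contributing to $h_l$ thus sum to at most $U_l+\Lambda_l$, where

$$U_l=m\mathbb P(S\text{ separated},\ l\in B_{f(S)})+m\mathbb P(S\text{ not separated},\ l\in B(S)).$$

Apply Lemma A.2 first to $\Lambda_l$ and then to $h_l$. With probability at least $1-2/n$, all loads satisfy

$$h_l\le H_l:=(1+\varepsilon)(U_l+2\mathbb E\Lambda_l+2\log n)+\frac{2\log n}{\varepsilon}.$$

By (10),

$$\sum_lU_l\le m\lceil n/Q\rceil+m\xi b'+n\le(1-2\varepsilon)^{-1/d}F+o(F),$$

$$\sum_l\mathbb E\Lambda_l\le m\theta(mb'+n)=o(F).$$

Lemma A.3, with deviation parameter $2\log n$, now gives a match with probability $1-o(1)$ and

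$$c_1\le(1+\varepsilon)^4(1-2\varepsilon)^{-1/d}F+o(F).$$

Since $\varepsilon$ is arbitrary, the first assertion follows.

**Total parameter count.** For $m=n$, the function $N+n^2N^{-1/d}$ is minimized at $N_*=(n^2/d)^{d/(d+1)}$, where it equals $(d+1)N_*$. Inequality (9) holds for every $N$, and its error $O(n)$ is $o(N_*)$. This gives the lower bound. For large $n$, the choice $N=\lceil N_*\rceil$ satisfies the hypotheses of the first assertion and attains it. ∎
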